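\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand\inner[1]{\langle #1 \rangle}
\newcommand\Net{\mathcal{N}}
\newcommand\Good{\mathcal{G}_\rho}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Tensor Concentration \\ for Overcomplete Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anandkumar, Ge and Janzamin bounded the spectral norm error of the empirical third moment of a multiview mixture, assuming a restricted isometry property of the noise and a bounded $2\to3$ norm of the factors. Their sample complexity results for overcomplete mixtures rest on this theorem, which they proved by a multiscale covering argument. We prove it with one standard net, one truncation and one inequality between real numbers. The proof gives slightly more: a bounded $2\to4$ norm suffices, the sample size is arbitrary, and the terms quadratic in the noise level can be dropped. The same truncation recovers their bound for independent component analysis (ICA).
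\end{abstract}

\section{Introduction}

Many latent variable models can be learned by decomposing a moment tensor of the observations. The tensor has to be estimated from data, so the number of samples is governed by the spectral norm of the estimation error. This norm is delicate in the overcomplete regime, where the number $k$ of components exceeds the dimension $d$. Each component of a balanced mixture has weight about $1/k$, and the error must fall below that level. Flattening the tensor into a matrix can lose powers of $d$.

\citet{AGJ} overcame this difficulty with a concentration bound for the tensor itself. They deduced that, when the noise is low and a few labels are available, nearly linearly many samples in $k$ suffice. In this paper, we give an elementary and self-contained proof of their concentration bound.

\subsection{Summary of results}

Consider $n$ samples from a three-view mixture with noise level $\zeta$ and largest mixing weight $w_{\max}$. Let $\hat T$ be the empirical third moment, and $\tilde T$ its expectation given the hidden states. Theorem~1 of \citet{AGJ} assumes that the transposed factor matrices have bounded $2\to3$ norm, that the noise matrices have a weak restricted isometry property (RIP), and that $n$ is polynomial in $d$. It concludes that, with high probability,
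\begin{equation}\label{eqn:AGJ}
\|\hat T-\tilde T\|\le \tilde O\Biggl(\zeta\biggl(\frac{\sqrt d}{n}+\sqrt{\frac{w_{\max}d}{n}}\biggr)
+\zeta^2\biggl(\frac dn+\sqrt{\frac{w_{\max}d^{1.5}}{n}}\biggr)
+\zeta^3\biggl(\frac{d^{1.5}}{n}+\sqrt{\frac dn}\biggr)\Biggr).
\end{equation}
Our Theorem~\ref{thm:multiview} proves \eqref{eqn:AGJ} without the $\zeta^2$ terms, for every $n$, and with the $2\to3$ norm replaced by the smaller $2\to4$ norm. The original proof also uses symmetry of the noise distribution, and ours does not. As a second application, Theorem~\ref{thm:ICA} recovers the bound of \citet{AGJ} for ICA.

\paragraph{Overview of techniques:}
The original proof separates the error into terms with one, two and three noise factors, and gives an argument for each kind. It fixes the noise up to random signs and sorts the inner products with a test vector into dyadic buckets. The hardest kind involves $O(\log^3 d)$ combinations of buckets, each with its own cardinality bound, net and application of Bernstein's inequality.

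We keep the error of each sample in one piece, and truncate its value instead of its three factors. This shows that a sum of independent centered tensors is controlled by two quantities: its variance in a fixed direction, and the norm of its {\em short sums}, the subsums with at most $d$ terms. Both are easy to bound for a mixture. The variance has an exact formula, because the noise is left random. A short sum involves only $d$ noise vectors per view, so RIP and the Cauchy--Schwarz inequality bound it in all directions at once.

\subsection{Related work}

\paragraph{Overcomplete mixtures:}
The closest work is \citet{AGJ}, and we know of no other proof of \eqref{eqn:AGJ} under its hypotheses. The bound is applied again in \citet{AGJdynamics}; see \citet{JGKA} for a survey of the area. For the pure noise term, Claim~1 of \citet{AGJ} already bounds the large summands by RIP and Cauchy--Schwarz. Our estimate of short sums applies that step to the whole error.

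\paragraph{Truncation arguments:}
Treating small summands by a net and large ones by a separate uniform estimate is a classical device. It appears in \citet{FKS} for random graphs, and in \citet{Bourgain}, \citet{ALPT} and \citet{VershyninMoments} for empirical moments. \citet[Lemma~2.3]{LinLu} use it for tensors with independent entries. Bounding the exponential moment of a truncated variable by its variance is the method of \citet{Catoni}, which \citet{Zhivotovskiy} applies to sums of rank-one tensors. Our Lemma~\ref{lem:short} is a convenient form of these ideas, suggested by the fact that trimmed means are subgaussian under a variance assumption alone \citep{LM,OOR}. We claim no novelty for the technique. Our contribution is the observation that a single truncation of the whole error makes the multiscale analysis unnecessary.

\paragraph{Concentration bounds:}
Sharp bounds for moment tensors of subgaussian vectors are proved by generic chaining in \citet{ACS} and \citet{CS}, and through the matrix deviation inequality in \citet{AV}. They apply to the moments in the ICA model and avoid the logarithm in Theorem~\ref{thm:ICA}. They do not contain \eqref{eqn:AGJ}. The noise there need not be subgaussian. Moreover, a uniform choice among $k$ unit vectors has subgaussian norm $\Omega(1/\sqrt{\log k})$, so this norm does not capture the factor $\sqrt{w_{\max}}$. For series of fixed tensors with Gaussian or subgaussian coefficients, see \citet{BGJLR} and \citet{AdenAli}. None of these results is used below.

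\subsection{Notations and tensor preliminaries}

We write $[n]=\{1,\dots,n\}$ and assume $d\ge2$. Logarithms are natural, and $\tilde O$, $\tilde\Omega$ suppress powers of $\log d$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|A\|_{2\to p}:=\max_{\|u\|=1}\|Au\|_p$.

A {\em direction} is a tuple $u=(u_1,\dots,u_p)$ of unit vectors in $\R^d$. For a tensor $T\in(\R^d)^{\otimes p}$, put $T(u):=\inner{T,u_1\otimes\dots\otimes u_p}$. The spectral norm $\|T\|$ is the maximum of $T(u)$ over all directions. No absolute value is needed, since $u_1$ may be replaced by $-u_1$.

Fix a $1/8$-net $\Net$ of the unit sphere with $|\Net|\le17^d\le e^{3d}$, as given by the usual volume comparison \citep[Corollary~4.2.13]{HDP}. For $p\le4$,
\begin{equation}\label{eqn:net}
\|T\|\le2\max_{u\in\Net^p}T(u).
\end{equation}
Indeed, move the vectors of a maximizing direction into $\Net$ one at a time. Each move changes $T(u)$ by at most $\|T\|/8$.

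\section{Moment Tensors of Latent Variable Models}

We recall two models from \citet{AGJ}, together with the tensors used to learn them.

\subsection{Multiview linear mixtures model}\label{sec:multiview}

A hidden state $h\in[k]$ takes the value $j$ with probability $w_j$. The three observed views are
\[
x_r=a_{r,h}+\zeta\sqrt d\,\eps_r\in\R^d,\qquad r\in[3].
\]
Here $h,\eps_1,\eps_2,\eps_3$ are independent, and each $\eps_r$ has mean zero and covariance $I_d/d$. The {\em factor matrices} $A_r:=[a_{r,1}\ \cdots\ a_{r,k}]$ have unit columns. They are called $A,B,C$ in \citet{AGJ}.

Take $n$ independent samples, with hidden states $h_i$, views $x_r^i$ and {\em noise matrices} $E_r:=[\eps_r^1\ \cdots\ \eps_r^n]$. Define
\[
\hat T:=\frac1n\sum_{i\in[n]}x_1^i\otimes x_2^i\otimes x_3^i,
\qquad
\tilde T:=\frac1n\sum_{i\in[n]}a_{1,h_i}\otimes a_{2,h_i}\otimes a_{3,h_i}.
\]
The learner observes $\hat T$ and seeks the rank-one components of $\tilde T$.

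\subsection{Independent component analysis (ICA)}\label{sec:ICA}

Here $x=Ah$, where $A\in\R^{d\times k}$ and the coordinates of $h\in\R^k$ are independent, centered and subgaussian. That is, $\E e^{th_j}\le e^{K^2t^2/2}$ for all $t\in\R$, with $K=O(1)$. Let $\Sigma:=\E[xx^\top]$. The tensor to be decomposed is the fourth cumulant
\[
M_4:=\E[x^{\otimes4}]-P(\Sigma),\qquad
P(\Sigma)_{i_1i_2i_3i_4}:=\Sigma_{i_1i_2}\Sigma_{i_3i_4}+\Sigma_{i_1i_3}\Sigma_{i_2i_4}+\Sigma_{i_1i_4}\Sigma_{i_2i_3}.
\]
Its estimate $\widehat M_4$ replaces both expectations by averages over independent samples $x^1,\dots,x^n$.

\section{Tensor Concentration Bounds}

We now state the bounds and explain the argument. The full proofs are in Appendix~\ref{app:proofs}.

\subsection{Multiview linear mixtures model}

The condition that \citet{AGJ} place on the noise is the following, where $c>0$ is any fixed constant.

\begin{quote}
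(RIP) \ Every submatrix of $E_1$, $E_2$ or $E_3$ formed by at most $s_0:=\lceil cd/\log^2d\rceil$ columns has spectral norm at most $2$.
\end{quote}

It is convenient to work with $d$ columns. For $\rho\ge1$, let $\Good$ be the event that every submatrix of $E_1$, $E_2$ or $E_3$ formed by at most $d$ columns has spectral norm at most $\rho$.

\begin{theorem}[Concentration for multiview mixtures]\label{thm:multiview}
Consider any number $n\ge1$ of samples from the model of Section~\ref{sec:multiview}.
\begin{enumerate}
\item[(a)] Suppose $\|A_r^\top\|_{2\to4}\le\mu$ for $r\in[3]$, and fix $\rho\ge1$ and $\delta\in(0,1)$. Outside an event of probability at most $\delta+e^{-d}$, the event $\Good$ implies
\begin{equation}\label{eqn:main}
\|\hat T-\tilde T\|\le C\rho\mu^2\zeta\biggl(\frac{\sqrt{d\log(k/\delta)}}{n}+\sqrt{\frac{w_{\max}d}{n}}\biggr)
+C\zeta^3\biggl(\frac{\rho^3d^{1.5}}{n}+\sqrt{\frac dn}\biggr),
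\end{equation}
where $C$ is an absolute constant.
\item[(b)] In particular, suppose $\|A_r^\top\|_{2\to3}=O(1)$ for $r\in[3]$. Outside an event of probability at most $d^{-\log d}+e^{-d}$, condition {\em (RIP)} implies \eqref{eqn:AGJ}, even with the $\zeta^2$ terms deleted.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:multiview}. Part (b) contains Theorem~1 of \citet{AGJ}.

\begin{remark}[The RIP hypothesis]
Condition (RIP) concerns the sampled noise, and the theorem bounds the probability that it holds while the conclusion fails. If (RIP) holds with high probability, as in \citet{AGJ}, then so does \eqref{eqn:AGJ}. Dividing by $\Pr[\text{RIP}]$ bounds the failure probability conditionally on (RIP).
\end{remark}

\paragraph{Proof ideas:}
Write $n(\hat T-\tilde T)=\sum_iX_i$, with one term per sample. Choose $R$ so that short sums have norm at most $R$ and the variance in each direction is at most $R^2/d$. In a given direction, cap each summand at $R/d$. The capped sum is $O(R)$ with a failure probability small enough for a union bound over the net. Fewer than $d$ summands exceed the cap, since $d$ of them would form a short sum larger than $R$. These summands therefore form a short sum themselves, and restoring them costs at most $R$.

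\subsection{ICA}

The same reasoning gives Theorem~2 of \citet{AGJ}.

\begin{theorem}[Concentration for ICA]\label{thm:ICA}
In the model of Section~\ref{sec:ICA}, suppose $\|A\|=O(1+\sqrt{k/d})$ and $n\ge d$. Put $m:=\max(d,k)$. With probability at least $1-3e^{-d}$,
\[
\|\widehat M_4-M_4\|\le O\biggl(\frac{m^2\log^2d}{n}+\sqrt{\frac{m^4}{d^3n}}\biggr).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:ICA}.

\begin{remark}[Sparse ICA]
We do not reprove Theorem~3 of \citet{AGJ}, which replaces $m$ by the expected number $s$ of active sources, up to logarithms. That statement needs a further restriction when $s$ is small. Take $A=I_d$, $s=1$ and $n=d^3$, and let each $h_j$ be a random sign with probability $\theta=1/d$ and zero otherwise. The first diagonal entry of $\widehat M_4-M_4$ is $(\hat\theta-\theta)(1-3\hat\theta-3\theta)$, where $n\hat\theta$ is binomial with parameters $n,\theta$. By the central limit theorem this entry fluctuates on the scale $d^{-2}$, while the stated bound is $\tilde O(d^{-3})$.
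\end{remark}

\section{Learning Multiview Linear Mixtures}

\citet{AGJ} obtain their learning guarantees by inserting a bound on $\psi:=\|\hat T-\tilde T\|$ into the convergence theorems for tensor power iteration of \citet{AGJalgorithm}. We do not revisit those convergence theorems, but we check that Theorem~\ref{thm:multiview} supplies the same input.

Let $w_j=\Theta(1/k)$ and $k=\Omega(d)$. The proof of Theorem~\ref{thm:multiview}(b) shows that $k=O(d^2)$ under its hypotheses, so its conclusion gives
\[
k\psi\le
\begin{cases}
\tilde O\bigl(\sqrt{k/n}\bigr), & \zeta^2=\Theta(1/d),\ n\ge k \quad\text{(low noise)},\\[2pt]
\tilde O\bigl(k\sqrt{d/n}\bigr), & \zeta^2=\Theta(1),\ n\ge d^2 \quad\text{(high noise)}.
\end{cases}
\]
These are the sampling errors in Theorems~4 and~5 of \citet{AGJ}. Their semi-supervised analysis needs $k\psi$ below a small constant. This holds with $\tilde\Omega(k)$ samples at low noise and $\tilde\Omega(k^2d)$ at high noise. Their unsupervised analysis has $k=\Theta(d)$ and applies once $k\psi$ is below a small multiple of $1/\sqrt d$. This holds with $\tilde\Omega(k^2)$ and $\tilde\Omega(k^4)$ samples, respectively.

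\appendix

\section{Proof of Tensor Concentration Bounds}\label{app:proofs}

\subsection{Multiview linear mixtures model}\label{app:multiview}

\begin{proof}[Proof of Theorem~\ref{thm:multiview}]
(a) We may assume $\zeta>0$. The number $n_j$ of samples with hidden state $j$ satisfies $\E e^{n_j}=(1+(e-1)w_j)^n\le e^{2nw_{\max}}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every state occurs at most
\[
N:=2nw_{\max}+\log(k/\delta)
\]
times. Fix hidden states with this property; doing so does not change the law of the noise. The tensors
\[
X_i:=x_1^i\otimes x_2^i\otimes x_3^i-a_{1,h_i}\otimes a_{2,h_i}\otimes a_{3,h_i}
\]
are now independent and centered, and their sum is $n(\hat T-\tilde T)$. Put
\[
Q:=3N\mu^4,\qquad \lambda:=\rho\zeta\sqrt{3d},\qquad R:=4\bigl(\lambda\sqrt Q+\lambda^3+\zeta^3\sqrt{dn}\bigr).
\]
Claims~\ref{claim:variance} and~\ref{claim:short} below verify the two conditions of Lemma~\ref{lem:short} for this $R$. Hence, outside a further event of probability at most $e^{-d}$, the event $\Good$ implies $\|\hat T-\tilde T\|\le30R/n$. This gives \eqref{eqn:main}.

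(b) Since $\|\cdot\|_4\le\|\cdot\|_3$, we may take $\mu=O(1)$. Splitting $d$ columns into blocks of size at most $s_0$ shows that (RIP) implies $\Good$ with $\rho^2=4\lceil d/s_0\rceil=O(\log^2d)$. The fourth powers of the entries of $A_1$ sum to at least $1/d$ in each column and to at most $\mu^4$ in each row, so $k\le\mu^4d^2$. Now apply (a) with $\delta=d^{-\log d}$, for which $\log(k/\delta)=O(\log^2d)$.
\end{proof}

\subsubsection{Basic lemma}

\begin{lemma}[Variance and short sums]\label{lem:short}
Let $X_1,\dots,X_n$ be independent centered random tensors in $(\R^d)^{\otimes p}$, where $p\le4$. Let $R>0$ be a number such that
\begin{equation}\label{eqn:variance}
\sum_{i\in[n]}\E\bigl[X_i(u)^2\bigr]\le R^2/d\qquad\text{for every direction }u.
\end{equation}
Then, outside an event of probability at most $e^{-d}$, the condition
\begin{equation}\label{eqn:short}
\Bigl\|\sum_{i\in I}X_i\Bigr\|\le R\qquad\text{for every }I\subseteq[n]\text{ with }|I|\le d
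\end{equation}
implies $\bigl\|\sum_{i\in[n]}X_i\bigr\|\le30R$.
\end{lemma}

\begin{proof}
For $u\in\Net^p$, let $y_i:=dX_i(u)/R$. Then $\E y_i=0$ and $\sum_i\E y_i^2\le d$. Every real $y$ satisfies $e^{\min(y,1)}\le1+y+y^2$, so by independence
\[
\E\exp\Bigl(\sum_i\min(y_i,1)\Bigr)\le\prod_i\bigl(1+\E y_i^2\bigr)\le e^d.
\]
Thus $\sum_i\min(y_i,1)\le14d$ except with probability $e^{-13d}$. As $|\Net^p|\le e^{12d}$, this holds for all $u\in\Net^p$ except with probability $e^{-d}$.

Suppose that \eqref{eqn:short} holds as well, so that any $d$ or fewer of the $y_i$ sum to at most $d$. Then $L:=\{i:y_i>1\}$ has fewer than $d$ elements, and hence $\sum_{i\in L}y_i\le d$. Therefore
\[
\sum_iy_i\le\sum_i\min(y_i,1)+\sum_{i\in L}y_i\le15d.
\]
This says that $\sum_iX_i(u)\le15R$ for all $u\in\Net^p$, and \eqref{eqn:net} completes the proof.
\end{proof}

\subsubsection{Proof of claims}

Both claims follow from one inequality. If $|y_r|\le y$ and $|z_r|\le z$ for $r\in[3]$, then expanding the product and using $3yz\le y^2+3z^2$ gives
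\begin{equation}\label{eqn:cubic}
\Bigl|\prod_r(y_r+z_r)-\prod_ry_r\Bigr|\le3y^2z+3yz^2+z^3\le4(y^2z+z^3).
\end{equation}
Given any direction $u=(u_1,u_2,u_3)$, write
\[
\alpha_{ri}:=\inner{u_r,a_{r,h_i}},\quad
\beta_{ri}:=\zeta\sqrt d\,\inner{u_r,\eps_r^i},\quad
\alpha_i:=\max_r|\alpha_{ri}|,\quad
\beta_i:=\max_r|\beta_{ri}|,
\]
so that $X_i(u)=\prod_r(\alpha_{ri}+\beta_{ri})-\prod_r\alpha_{ri}$. Since no hidden state occurs more than $N$ times,
\begin{equation}\label{eqn:signal}
\sum_{i\in[n]}\alpha_i^4\le N\sum_r\|A_r^\top u_r\|_4^4\le Q.
\end{equation}

\begin{claim}[Variance]\label{claim:variance}
Condition \eqref{eqn:variance} holds.
\end{claim}

\begin{proof}
The variables $\beta_{1i},\beta_{2i},\beta_{3i}$ are independent, with mean zero and variance $\zeta^2$. So, by \eqref{eqn:cubic},
\[
\E\bigl[X_i(u)^2\bigr]=\prod_r(\alpha_{ri}^2+\zeta^2)-\prod_r\alpha_{ri}^2\le4(\alpha_i^4\zeta^2+\zeta^6).
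\]
By \eqref{eqn:signal} and $\zeta^2d\le\lambda^2$, we get $d\sum_i\E[X_i(u)^2]\le4(\lambda^2Q+\zeta^6dn)\le R^2$.
\end{proof}

\begin{claim}[Short sums]\label{claim:short}
On the event $\Good$, condition \eqref{eqn:short} holds.
\end{claim}

\begin{proof}
Let $|I|\le d$. On $\Good$ we have $\sum_{i\in I}\beta_i^2\le3\zeta^2d\rho^2=\lambda^2$ in every direction $u$. By \eqref{eqn:cubic}, the Cauchy--Schwarz inequality and \eqref{eqn:signal},
\[
\sum_{i\in I}X_i(u)\le4\sum_{i\in I}(\alpha_i^2\beta_i+\beta_i^3)\le4\bigl(\lambda\sqrt Q+\lambda^3\bigr)\le R.\qedhere
\]
\end{proof}

\subsection{ICA}\label{app:ICA}

\begin{proof}[Proof of Theorem~\ref{thm:ICA}]
We may assume $A\ne0$. Divide $x$ by $K\|A\|$, so that $\E e^{t\inner{v,x}}\le e^{t^2/2}$ for every unit vector $v$. Undoing this scaling at the end multiplies the error by $K^4\|A\|^4=O(m^2/d^2)$.

For $|I|=d$, let $Y_I$ be the $d\times d$ matrix with columns $x^i$, $i\in I$. For unit vectors $v,v'$, independence gives $\E\exp(t\,v^\top Y_Iv')\le e^{t^2/2}$, and so $\Pr[v^\top Y_Iv'>t]\le e^{-t^2/2}$ for $t>0$. Put $\ell:=7+\log n$ and $t:=\sqrt{2d\ell}$. There are at most $n^de^{6d}$ choices of $I$ and $v,v'\in\Net$. By a union bound and \eqref{eqn:net}, except with probability $e^{-d}$,
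\begin{equation}\label{eqn:ICAcolumns}
\|Y_I\|^2\le8d\ell\qquad\text{for all }I\text{ of size }d.
\end{equation}
Since $n\ge d$, the same bound follows for smaller sets of columns.

For $p\in\{2,4\}$, let $X_i:=(x^i)^{\otimes p}-\E[x^{\otimes p}]$. The one-dimensional marginals of $x$ have bounded eighth moments, so H\"older's inequality gives $\E[X_i(u)^2]=O(1)$ and $\|\E[x^{\otimes p}]\|=O(1)$. Under \eqref{eqn:ICAcolumns}, it also gives, for $|I|\le d$,
\[
\sum_{i\in I}X_i(u)\le\prod_{r\in[p]}\|Y_I^\top u_r\|_p+O(d)\le(8d\ell)^{p/2}+O(d).
\]
Lemma~\ref{lem:short} therefore applies with $R=O\bigl(\sqrt{dn}+(d\ell)^{p/2}\bigr)$. With probability at least $1-3e^{-d}$,
\[
\Delta_p:=\Bigl\|\frac1n\sum_i(x^i)^{\otimes p}-\E[x^{\otimes p}]\Bigr\|\le O\biggl(\sqrt{\frac dn}+\frac{(d\ell)^{p/2}}{n}\biggr),\qquad p\in\{2,4\}.
\]

Replacing $\Sigma$ by its empirical version changes each of the three terms of $P(\Sigma)$ by at most $2\|\Sigma\|\Delta_2+\Delta_2^2$ in spectral norm. Hence
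\[
\|\widehat M_4-M_4\|\le\Delta_4+6\|\Sigma\|\Delta_2+3\Delta_2^2\le O\biggl(\sqrt{\frac dn}+\frac{d^2\ell^2}{n}\biggr).
\]
If $n\le d^6$, then $\ell=O(\log d)$. If $n>d^6$, the ratio of the second term to the first is at most $\ell^2n^{-1/4}=O(1)$. In both cases we may replace $\ell$ by $\log d$. Multiplying by $O(m^2/d^2)$ gives the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abdalla and Vershynin(2026)]{AV}
P.~Abdalla and R.~Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. {\em Journal of Theoretical Probability}, 39, 2026.

\bibitem[Adamczak et~al.(2010)]{ALPT}
R.~Adamczak, A.~E. Litvak, A.~Pajor, and N.~Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. {\em Journal of the American Mathematical Society}, 23(2):535--561, 2010.

\bibitem[Aden-Ali(2025)]{AdenAli}
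I.~Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.

\bibitem[Al-Ghattas et~al.(2025)]{ACS}
O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso. Sharp concentration of simple random tensors. {\em Information and Inference}, 14(4):iaaf029, 2025.

\bibitem[Anandkumar et~al.(2014a)]{AGJ}
A.~Anandkumar, R.~Ge, and M.~Janzamin. Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553, 2014a.

\bibitem[Anandkumar et~al.(2014b)]{AGJalgorithm}
A.~Anandkumar, R.~Ge, and M.~Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180, 2014b.

\bibitem[Anandkumar et~al.(2014c)]{AGJdynamics}
A.~Anandkumar, R.~Ge, and M.~Janzamin. Analyzing tensor power method dynamics in overcomplete regime. arXiv:1411.1488, 2014c.

\bibitem[Bandeira et~al.(2024)]{BGJLR}
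A.~S. Bandeira, S.~Gopi, H.~Jiang, K.~Lucca, and T.~Rothvoss. A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633, 2024.

\bibitem[Bourgain(1999)]{Bourgain}
J.~Bourgain. Random points in isotropic convex sets. In {\em Convex Geometric Analysis}, MSRI Publications 34, pages 53--58, 1999.

\bibitem[Catoni(2012)]{Catoni}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

\bibitem[Chen and Sanz-Alonso(2026)]{CS}
J.~Chen and D.~Sanz-Alonso. Sharp concentration of simple random tensors II: asymmetry. {\em Information and Inference}, 15, 2026. arXiv:2505.24144.

\bibitem[Friedman et~al.(1989)]{FKS}
J.~Friedman, J.~Kahn, and E.~Szemer\'edi. On the second eigenvalue of random regular graphs. In {\em Proceedings of STOC}, pages 587--598, 1989.

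\bibitem[Janzamin et~al.(2020)]{JGKA}
M.~Janzamin, R.~Ge, J.~Kossaifi, and A.~Anandkumar. Spectral learning on matrices and tensors. arXiv:2004.07984, 2020.

\bibitem[Lin and Lu(2026)]{LinLu}
Z.~Lin and H.~Lu. Sharp fiber comparisons for random tensors. arXiv:2610.39389, 2026.

\bibitem[Lugosi and Mendelson(2021)]{LM}
G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. {\em Annals of Statistics}, 49(1):393--410, 2021.

\bibitem[Oliveira et~al.(2025)]{OOR}
R.~I. Oliveira, P.~Orenstein, and Z.~F. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.

\bibitem[Vershynin(2011)]{VershyninMoments}
R.~Vershynin. Approximating the moments of marginals of high-dimensional distributions. {\em Annals of Probability}, 39(4), 2011. arXiv:0911.0391.

\bibitem[Vershynin(2018)]{HDP}
R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

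\bibitem[Zhivotovskiy(2024)]{Zhivotovskiy}
N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. {\em Electronic Journal of Probability}, 29, 2024. arXiv:2108.08198.

\end{thebibliography}

\end{document}
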